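# Exact Solution of Two-Stage Stochastic Bilevel Programs with Recourse on Both Levels and Independent Binary Noise Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of two-stage stochastic bilevel programs in which a leader with linear costs and constraints announces a recourse policy and the follower solves a linear or convex quadratic recourse problem. If the data are affine functions of independent fair coins, and feasibility and optimality are exact, the optimistic decision problem is NEXP-complete. It is therefore provably outside NP. Hardness holds for linear problems with five scalar variables whose optimal value is either 0 or 1.

Deterministic exponential time suffices if the follower is myopic, or if her second stage has only equality constraints. It also suffices if the coins are replaced by uniform variables on $[0,1]$, provided that only right-hand sides are random, the variables are bounded and a Slater condition holds. When the number of periods is part of the input, exact feasibility is NEXP-complete even for one fixed model with a myopic follower and uniform noise.

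**Key-words:** Stochastic bilevel programming, recourse, connecting constraints, computational complexity, NEXP-completeness.

## 1 Introduction

This paper concerns a leader and a follower who both act before and after a random event. Such problems are usually solved through a deterministic equivalent with one block for each scenario. If there are $k$ independent binary random parameters, this equivalent has $2^k$ blocks, and the number of possible active sets of the follower is doubly exponential in $k$. We ask whether a better method can avoid this growth.

Stochastic bilevel programs and stochastic programs with equilibrium constraints were studied in [PW99, Sha06]; see [BLS23] for a survey. Gaivoronski and Werner [GW07] introduced a model with a bilevel relation at both stages and with connecting constraints, that is, constraints of the leader which involve the follower's response. They split the feasible region into convex segments according to the active sets and applied a stochastic quasi-gradient method on each segment. Their follower is *myopic*: her first decision ignores the second stage. Moreover, her second stage has only equality constraints. They left open the treatment of a follower with recourse, of second-stage inequalities and of several periods.

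Deterministic bilevel linear programming is NP-complete [Jer85, Buc23], and it is polynomial for a fixed number of follower variables [Den98]. A fixed number of levels keeps the problem inside the polynomial hierarchy [SC26]. Two-stage stochastic linear programming is #P-hard [DS06, HKW16], and hardness persists for a second stage of bounded size [Buc26]. A stochastic bilevel knapsack problem is #P-hard as well [BHI22]. For several stages, PSPACE-hardness is known for games against nature [Pap85] and for decision-dependent probabilities [DS06]. None of these results excludes a polynomial algorithm without a complexity assumption. NEXP-completeness is known in decentralized control [BGIZ02], but there the agents have different observations. In our model both actors observe the same outcome.

We show that the first two extensions proposed in [GW07], taken together, make the exact problem NEXP-complete when the noise consists of fair coins and the leader announces his policy (Theorem 5). We know of no earlier unconditional superpolynomial lower bound for a decision problem in two-stage stochastic programming with linear constraints.

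Each extension alone can be handled in deterministic exponential time. Under fixed recourse, boundedness and a Slater condition, so can both together if the noise is continuous and uniform (Theorem 10). Under these same conditions, a single right-hand side distributed uniformly on a finite grid gives NEXP-hardness. Thus, unless EXP = NEXP, the discretized problem class is harder than the continuous one.

The idea of the proof is that the optimality condition for one first-stage variable of the follower is an equation for an expectation. If the scenarios contribute fractions with different prime denominators, this one equation implies exponentially many separate equations. Prime denominators were used by Wojtczak [Woj18] to prove strong NP-completeness of subset sum with explicitly listed rational weights. That succinct descriptions can raise NP-completeness to NEXP-completeness is also well known [PY86]. Our construction must work without a list of weights or primes, using only three affine functions of the coins.

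The hardness results concern exact solutions. Proposition 11 shows that, for bounded two-stage problems with a Slater condition, a tolerance brings the complexity down to deterministic exponential time.

Section 2 fixes the notation and treats a deterministic auxiliary problem. Section 3 proves the main theorem. Section 4 studies the easier cases, Section 5 multiperiod problems, and Section 6 concludes.

## 2 Notations and deterministic concepts

We write $s^+=\max\{s,0\}$. The size $n$ of an instance is its binary encoding length. A quantity is *exponential* if it is at most $2^{n^{O(1)}}$. The classes EXP and NEXP contain the problems decidable in deterministic and nondeterministic exponential time. Hardness refers to polynomial-time many-one reductions. We use four known facts.

**(F1)** The following *tiling problem* is NEXP-complete [BGG97, Section 6.1]. The input is a finite set $D$ of tiles, relations $R_1,R_2\subseteq D\times D$ and a word $w_0\dots w_{m-1}\in D^m$. Let $\mathbb T=(\mathbb Z/2^m\mathbb Z)^2$, $e_1=(1,0)$ and $e_2=(0,1)$. The question is whether some $\sigma:\mathbb T\to D$ satisfies $(\sigma(c),\sigma(c+e_i))\in R_i$ for all $c,i$, and $\sigma(j,0)=w_j$ for $0\le j<m$.

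**(F2)** There is a constant $s_0$ such that for every integer $s\ge s_0$ a prime lies between $s^3$ and $(s+1)^3$ [Ing37]. Primality can be tested in polynomial time [AKS04].

**(F3)** Some language is accepted in nondeterministic time $O(4^n)$ but not in nondeterministic time $O(2^n)$ [SFM78].

**(F4)** Consider $s$ integer polynomials in $r$ real variables, with degree at most $d$, where $d\ge2$, and with coefficients of length at most $L$. Their realizable sign vectors can be listed in time $(sd)^{O(r)}L^{O(1)}$. A sentence $\exists x\,\forall\pi\,\Phi(x,\pi)$, where $\Phi$ is a Boolean combination of sign conditions on them, can be decided in time $(sd)^{O(r^2)}(L|\Phi|)^{O(1)}$ [Ren92, BPR96].

The next example recalls how a follower produces a binary decision; compare [AHJS97].

**Example 1** *For $y\in[0,1]$, the problem*

$$\min_{0\le z\le1}\,(z-2y+1)^2$$

*has the unique solution $z=(2y-1)^+$. Hence $y-z=\min\{y,1-y\}$, and the connecting constraint $z\ge y$ holds exactly for $y\in\{0,1\}$.*

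**Definition 2** *An instance of the fraction sum problem consists of a positive integer $N$ and three affine functions $\ell,a,b$ on $\{0,1\}^k$ with integer coefficients. The coefficients of $a$ and $b$ are nonnegative, and $b(0)\ge1$. The question is whether there is a set $S$ with*

$$S\subseteq\{\omega\in\{0,1\}^k:\ell(\omega)=0\},\qquad \sum_{\omega\in S}\frac{a(\omega)}{b(\omega)}=N. \tag{1}$$

**Proposition 3** *The fraction sum problem is NEXP-hard, even if $a(\omega)/b(\omega)\le2$ whenever $\ell(\omega)=0$.*

**Proof.** Take an instance of the tiling problem and let $N=4^m$ be the number of cells.

*Records.* A *message* is a tuple $(c,i,d,d')$ with $c\in\mathbb T$, $i\in\{1,2\}$ and $(d,d')\in R_i$. Number the messages by distinct integers $s\ge\max\{s_0,16N\}$ of polynomial length, with encoding and decoding in polynomial time. A prime $p$ *carries* the message numbered $s$ if $s^3<p<(s+1)^3$. By (F2), every message is carried by some prime. Every such prime exceeds $16N$ and carries only one message.

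A *record* is a tuple $(c,d,p_1,p_2,q_1,q_2)$ such that

- $c$ is a cell and $d$ is a tile, with $d=w_j$ if $c=(j,0)$ and $0\le j<m$;
- for $i=1,2$, the prime $p_i$ carries a message of the form $(c,i,d,\cdot)$;
- for $i=1,2$, the prime $q_i$ carries a message of the form $(c-e_i,i,\cdot,d)$.

Its *weight* is

$$1+\frac1{p_1}+\frac1{p_2}-\frac1{q_1}-\frac1{q_2}.$$

This differs from 1 by less than $1/(4N)$.

*From a tiling to records.* Given a tiling $\sigma$, choose for every pair $(c,i)$ one prime carrying $(c,i,\sigma(c),\sigma(c+e_i))$. Use it as $p_i$ at $c$ and as $q_i$ at $c+e_i$. We obtain $N$ distinct records. All reciprocals cancel, so their total weight is $N$.

*From records to a tiling.* Suppose that $K$ records, with repetitions allowed, have total weight $N$. Every weight exceeds $1/2$, so $K<2N$. Then $|K-N|<K/(4N)<1/2$, and hence $K=N$. It follows that

$$\sum_p\frac{\nu_p}{p}=0, \tag{2}$$

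where $\nu_p$ is the number of occurrences of $p$ as $p_1$ or $p_2$, minus the number of its occurrences as $q_1$ or $q_2$.

Multiply (2) by the product of the distinct primes that occur, and reduce modulo one of them, $p$. This shows that $p$ divides $\nu_p$. Since $|\nu_p|\le2N<p$, all $\nu_p$ vanish.

Let $K(c)$ be the number of records at cell $c$. The sum of $\nu_p$ over the primes whose message begins with $(c,i)$ equals $K(c)-K(c+e_i)$. Thus $K(c)$ is constant on $\mathbb T$. As there are $N$ records, $K(c)=1$ for every $c$.

Let $\sigma(c)$ be the tile in the record at $c$. Primes whose message begins with $(c,i)$ occur exactly twice, as $p_i$ at $c$ and as $q_i$ at $c+e_i$. These two primes coincide because all $\nu_p$ vanish. Their message is therefore $(c,i,\sigma(c),\sigma(c+e_i))$, which gives $(\sigma(c),\sigma(c+e_i))\in R_i$. The initial condition holds by the definition of a record. So $\sigma$ is a tiling.

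*Affine description.* By (F2), we can construct in polynomial time a circuit of NAND gates with the following behavior. It reads a bit string and two nonnegative binary integers $\alpha,\beta$. It accepts if and only if the string encodes a record of weight $\alpha/(1+\beta)$. We choose the polynomial input lengths so that every record has an accepted input with $1+\beta=p_1p_2q_1q_2$.

Let $\omega$ consist of the input bits and of two bits $g_j,\eta_j$ for each gate $j\ge1$. If the inputs of gate $j$ are the bits $g'$ and $g''$, put

$$\rho_j(\omega)=g'+g''+2g_j-\eta_j-2 .$$

Checking the four values of $(g',g'')$ shows that $\rho_j=0$ for some $\eta_j\in\{0,1\}$ if and only if $g_j=\mathrm{NAND}(g',g'')$. Let $\rho_0$ be the output bit minus 1, and define

$$\ell=\sum_{j\ge0}4^j\rho_j,\qquad a=\alpha,\qquad b=1+\beta .$$

These functions are affine in $\omega$ and have the form required in Definition 2. Since $|\rho_j|\le3$, the first nonzero $\rho_j$ is not divisible by 4. Hence $\ell(\omega)=0$ if and only if all $\rho_j(\omega)$ vanish.

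Consequently, every zero of $\ell$ represents a record of weight $a(\omega)/b(\omega)\le2$, and every record is represented by a zero. By the two preceding steps, (1) has a solution if and only if a tiling exists. ■

## 3 Two-stage problems with recourse on both levels

The leader chooses $y_1$ and a recourse policy $y_2(\cdot)$. Knowing both, the follower chooses $z_1$ and a policy $z_2(\cdot)$. Policies are measurable functions of the random vector $\omega$. With $v_1=(y_1,z_1)$ and $v_2=(y_2,z_2)$, the leader's problem is

$$
\begin{aligned}
\min\quad&c_1^Tv_1+\mathbb E\,c_2^Tv_2(\omega)\\
&A_1v_1\le r_1,\\
&T_1(\omega)v_1+W_1(\omega)v_2(\omega)\le h_1(\omega)\quad\text{a.s.},
\end{aligned}\tag{3}
$$

where $(z_1,z_2(\cdot))$ solves

$$
\begin{aligned}
\min\quad&f_1(v_1)+\mathbb E f_2(v_1,v_2(\omega))\\
&A_2v_1\le r_2,\\
&T_2(\omega)v_1+W_2(\omega)v_2(\omega)\le h_2(\omega)\quad\text{a.s.}
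\end{aligned}\tag{4}
$$

We use the optimistic convention, so the leader selects among the optimal responses. The *decision problem* asks whether some feasible point has cost at most a given rational $\gamma$. When counting variables, we count each second-stage variable once.

In the *myopic* variant, $z_1$ minimizes $f_1$ subject to $A_2v_1\le r_2$ alone. Then $z_2(\omega)$ minimizes $f_2$ for the given $v_1$, $y_2(\omega)$ and $\omega$.

The noise is called *binary* if $\omega$ is uniformly distributed on $\{0,1\}^k$, and *continuous* if it is uniformly distributed on $[0,1]^k$. Assumption 1 is in force throughout. The other two are used only where stated.

**Assumption 1** *All data are rational, and $T_i,W_i,h_i$ are affine in $\omega$ and given by their coefficients. The functions $f_1,f_2$ are polynomials of degree at most two and are convex in $(z_1,z_2)$.*

**Assumption 2** *At each stage, the constraints of each actor include finite bounds on that actor's variables of that stage. For all $v_1,y_2$ within these bounds and all $\omega$ in the support, some $z_2$ satisfies the second-stage constraints of* (4) *strictly.*

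**Assumption 3** *Only the right-hand sides $h_1,h_2$ depend on $\omega$.*

We first pass to one level. A superscript $z$ selects the columns of a matrix which belong to the follower. Let $X$ be the set of all $x=(v_1,\lambda,R)$ with

$$A_1v_1\le r_1,\qquad 0\le\lambda\perp r_2-A_2v_1\ge0,\qquad R\ge 0 .$$

Let $U(x,\omega)$ be the set of all $u=(v_2,\mu,g)$ with $\|u\|_\infty\le R$ and

$$
\begin{aligned}
&T_1v_1+W_1v_2\le h_1, &&0\le\mu\perp h_2-T_2v_1-W_2v_2\ge0,\\
&\nabla_{z_2}f_2+(W_2^z)^T\mu=0,\qquad &&g=\nabla_{z_1}f_2+(T_2^z)^T\mu .
\end{aligned}
$$

The variable $R$ serves only to make $U(x,\omega)$ compact. The scenarios are linked by the conditions

$$\nabla_{z_1}f_1+(A_2^z)^T\lambda+\mathbb Eg(\omega)=0,\qquad c_1^Tv_1+\mathbb E\,c_2^Tv_2(\omega)\le\gamma. \tag{5}$$

Writing (5) as linear inequalities, we obtain a system

$$x\in X,\qquad u(\omega)\in U(x,\omega)\ \text{a.s.},\qquad Mx+\mathbb E\,Cu(\omega)\le e. \tag{6}$$

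For a myopic follower the term $\mathbb Eg$ is deleted. In that case we move the first condition of (5) into the definition of $X$, so that $C$ has one row.

**Proposition 4** *Assume that either*

1. *the noise is binary, and the follower has recourse or is myopic, or*
2. *the noise is continuous, the follower has recourse, and Assumptions 2 and 3 hold.*

*Then the decision problem has the answer yes if and only if* (6) *has a solution with measurable $u$.*

**Proof.** In the first case the follower solves finite-dimensional convex programs with linear constraints. The Karush–Kuhn–Tucker conditions are necessary and sufficient for these. After scaling the multipliers by the scenario probabilities, they give (6) for any sufficiently large $R$.

In the second case, fix the leader's decisions and let $\varphi(z_1,\omega)$ be the follower's optimal second-stage cost. By compactness, the Slater condition holds with a uniform margin. Thus $\varphi(\cdot,\omega)$ is convex and uniformly bounded on a fixed neighborhood of the box containing $z_1$. The second-stage multipliers are uniformly bounded as well.

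We apply three standard facts on convex recourse problems [SDR09, Chapters 2 and 7].

- A response is optimal if and only if $z_2(\omega)$ is almost surely optimal in the second stage and $z_1$ minimizes $f_1+\mathbb E\varphi$ over its polyhedron.
- At an interior point of the domain, $\partial\,\mathbb E\varphi$ consists of the expectations of the integrable selections of $\partial\varphi$.
- Given an optimal $z_2$, the set $\partial\varphi$ consists of the vectors $\nabla_{z_1}f_2+(T_2^z)^T\mu$, where $\mu$ is a second-stage multiplier.

A measurable choice of $\mu$ now gives (6), and the uniform bounds provide $R$. Conversely, (6) implies optimality of the response by convexity. ■

We can now state the main result.

**Theorem 5** *With binary noise, the decision problem for* (3)–(4) *is NEXP-complete. It is NEXP-hard in each of the following classes.*

1. *All objectives and constraints are linear, and there are five scalar variables. There are no connecting constraints, the follower's second stage is always feasible, and the optimal value is either 0 or 1.*
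2. *There are four scalar variables and Assumption 2 holds. The follower's problem has fixed, nonrandom coefficients, a strongly convex objective and only box constraints. Only feasibility is to be decided.*
3. *Assumptions 2 and 3 hold, and the follower has a strongly convex objective and only box constraints. The only random quantity is the right-hand side of one equation, which is uniformly distributed on $\{0,\dots,2^k-1\}$.*

**Proof.** For membership, guess which side of each complementarity pair vanishes, at the first stage and in each of the $2^k$ scenarios. System (6) then becomes a linear program of exponential size, which can be solved in exponential time.

For hardness, take an instance from Proposition 3 and put $\tau=2^{-k}N$.

*Class 1.* The leader has one recourse variable $y$. The follower has first-stage variables $z_1,z_1'$ and recourse variables $z_2,z_2'$. The leader solves

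$$\min\ z_1'+2^{k+1}\,\mathbb E[y-z_2],\qquad 0\le y\le1,\quad \ell(\omega)y=0,$$

and the follower solves

$$
\begin{aligned}
\min\quad&-\tau z_1+\mathbb E[z_2+z_2']\\
&0\le z_1\le1,\qquad z_1'\ge2z_1-1,\qquad z_1'\ge1-2z_1,\\
&z_2\ge0,\qquad z_2\ge2y-1,\\
&z_2'\ge0,\qquad b(\omega)z_2'\ge a(\omega)(z_1+y-1).
\end{aligned}
$$

Recall that $a\ge0$ and $b\ge1$. A feasible response is therefore optimal if and only if $z_2=(2y-1)^+$, $z_2'=(a/b)(z_1+y-1)^+$, and $z_1$ minimizes

$$\phi(z_1)=-\tau z_1+\mathbb E\Big[\frac ab\,(z_1+y-1)^+\Big]$$

on $[0,1]$. Put $\delta=\max_\omega\min\{y(\omega),1-y(\omega)\}$. The leader's cost is at least

$$|2z_1-1|+2\delta\ \ge\ 0. \tag{7}$$

Suppose that $S$ solves (1), and let $y$ be its indicator function. Then $\phi$ vanishes on $[0,1]$. The response with $z_1=1/2$ and $z_1'=0$ is optimal and gives the leader cost 0.

Suppose that (1) has no solution. If $\delta=1/2$, the cost is at least 1 by (7). Otherwise let $S=\{\omega:y(\omega)>1/2\}$, which is a set of zeros of $\ell$. For $z_1\in[\delta,1-\delta]$, the number $z_1+y(\omega)-1$ is nonnegative on $S$ and nonpositive outside $S$. Hence $\phi$ is affine on this interval, with slope

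$$2^{-k}\Big(\sum_{\omega\in S}\frac{a(\omega)}{b(\omega)}-N\Big)\ne0 .$$

No minimizer lies in $(\delta,1-\delta)$. Thus $|2z_1-1|\ge1-2\delta$, and the cost is again at least 1. The policy $y\equiv0$ attains cost 1.

*Class 2.* The leader has recourse variables $y\in[0,1]$ and $y'\in[0,2]$ and a zero objective. His constraints are

$$\ell(\omega)y=0,\qquad b(\omega)y'=a(\omega)y,\qquad z_2\ge y,\qquad z_1=\tau. \tag{8}$$

The follower solves

$$\min\ \mathbb E\big[(z_1-y')^2+(z_2-2y+1)^2\big],\qquad 0\le z_1\le2,\quad 0\le z_2\le1 .$$

Her unique response is $z_1=\mathbb Ey'$ and $z_2=(2y-1)^+$. By Example 1, the first and third constraints in (8) say that $y$ is the indicator function of a set $S$ of zeros of $\ell$. The second gives $y'=(a/b)y$, which lies in $[0,2]$. The last is then the equation in (1).

*Class 3.* Start from class 2. Add recourse variables $\beta_1,\dots,\beta_k\in[0,1]$ for the leader, and make each of them binary by a copy of Example 1. The equation

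$$\sum_{j=1}^k2^{j-1}\beta_j=\sum_{j=1}^k2^{j-1}\omega_j$$

forces $\beta=\omega$, and its right-hand side has the stated distribution. In (8), replace each product $\omega_js$, where $s$ is $y$ or $y'$, by a new leader variable $s_j\in[0,2]$ with

$$s_j\le2\beta_j,\qquad 0\le s-s_j\le2(1-\beta_j).$$

These constraints are equivalent to $s_j=\beta_js$. The new instance is therefore feasible exactly when the old one is. ■

**Corollary 6** *There is a constant $\kappa>0$ such that no algorithm, even a nondeterministic one, solves the decision problem in any of these classes in time $O(2^{n^\kappa})$. In particular, no polynomial-time transformation turns these problems into equivalent mixed-integer linear feasibility problems.*

**Proof.** The language in (F3) reduces to each class in time $O(n^c)$ for some $c$. An algorithm with $\kappa<1/c$ would accept that language in time $O(2^n)$. The second statement follows because mixed-integer linear feasibility belongs to NP. ■

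**Remark 7**

1. *By class 1, computing the optimal value with absolute error below $1/2$ is NEXP-hard, provided that the follower optimizes exactly.*
2. *In classes 2 and 3 the response is unique, so the optimistic convention plays no role. The leader's objective is zero, so he gains nothing by abandoning his announced policy. We do not treat games in which he may punish a deviation of the follower.*
3. *The argument also applies without a follower. Maximize $\mathbb Ey'$ subject to $y\in\{0,1\}$, the first two constraints of* (8)*, and $\mathbb Ey'\le\tau$. The value is $\tau$ exactly when* (1) *is solvable. With binary noise, exact two-stage mixed-integer programming is thus NEXP-hard with one binary variable, one continuous variable and one expectation constraint.*

## 4 Cases solvable in exponential time

We consider three variations of the problem in Theorem 5.

- **(a)** The noise is binary and the follower is myopic.
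- **(b)** The noise is binary and the follower's second-stage constraints are equations, written as pairs of inequalities.
- **(c)** The noise is continuous and Assumptions 2 and 3 hold.

In these cases the policies can be eliminated by Lagrangian duality. Define

$$\psi(x,\pi,\omega)=\min\{\pi^TCu:u\in U(x,\omega)\},$$

with the value $+\infty$ if the set is empty.

**Proposition 8** *In cases* (a)–(c)*, system* (6) *has a solution if and only if there is an $x\in X$ such that, for all $\pi\ge0$,*

$$\pi^T(Mx-e)+\mathbb E\psi(x,\pi,\omega)\le0. \tag{9}$$

**Proof.** Necessity is immediate. For sufficiency, the choice $\pi=0$ shows that $U(x,\omega)$ is almost surely nonempty. Let $V$ be the set of vectors $\mathbb E\,Cu(\omega)$, where $u$ ranges over the measurable selections of $U(x,\cdot)$. Selecting minimizers gives $\min_{s\in V}\pi^Ts=\mathbb E\psi$.

In case (a), the matrix $C$ has one row, and the claim follows with $\pi=1$.

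In case (b), complementarity at the second stage holds automatically. Each $U(x,\omega)$ is then a polytope, and so is $V$.

In case (c), we use Aumann's theorem [Aum65]: the integral over an atomless probability space of a measurable, uniformly bounded multifunction with nonempty compact values in a Euclidean space is convex and compact.

Thus $V$ is convex and compact in cases (b) and (c). If it did not meet $\{s:s\le e-Mx\}$, strict separation would give a vector $\pi\ge0$ violating (9). ■

The vector $\theta=(x,\pi)$ has only polynomially many coordinates. It remains to compute the expectation in (9) as a function of $\theta$.

**Proposition 9** *In cases* (a)–(c)*, one can compute in exponential time a quantifier-free formula in $\theta$ which is equivalent to* (9)*. The number, degrees and coefficient lengths of its polynomials are exponential.*

**Proof.** The set $U(x,\omega)$ is a union of polytopes, one for each complementarity pattern. Each nonsingular square subsystem of a pattern determines a *candidate* $u_j(x,\omega)$ for a vertex. There are exponentially many candidates. For binary noise we list them separately for each $\omega$, and they are affine in $x$. Under Assumption 3 they are affine in $(x,\omega)$.

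Let $\mathcal H$ consist of

- the slacks of every candidate in the constraints of its pattern;
- all differences $\pi^TC(u_j-u_{j'})$;
- the functions $\omega_i$ and $1-\omega_i$.

The signs of these functions determine whether $\psi=+\infty$. If $\psi$ is finite, they determine a candidate attaining the minimum.

For binary noise, substitute all $2^k$ values of $\omega$. This gives exponentially many polynomials in $\theta$ of degree at most two. List their sign vectors by (F4). On each sign class, $\mathbb E\psi$ is either $+\infty$ or one explicit polynomial. This proves the claim in cases (a) and (b).

In case (c), every member of $\mathcal H$ is affine in $\omega$, with coefficients of degree at most two in $\theta$. For fixed $\theta$, group the points of $[0,1]^k$ by their sign vectors with respect to $\mathcal H$, and call the nonempty groups *faces*. Each face is the relative interior of a polytope. We construct a triangulation which depends rationally on $\theta$.

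For each set $J$ of $k$ members of $\mathcal H$, let $D_J(\theta)$ be the determinant of their linear parts in $\omega$. If $D_J(\theta)\ne0$, let $\omega_J(\theta)$ be their common zero. The zero-dimensional faces, or *vertices*, are exactly the points $\omega_J(\theta)$ which lie in the cube. By Cramer's rule, the expressions

$$D_J(\theta),\qquad D_J(\theta)\,h(\theta,\omega_J(\theta))\quad(h\in\mathcal H)$$

are polynomials in $\theta$ of degree $O(k)$. List their sign vectors by (F4), and restrict $\theta$ to one sign class.

This class determines which $J$ give vertices and what the sign vectors of these vertices are. Two sets $J$ give the same vertex exactly when the sign vectors agree. The class also determines all other faces, as follows.

Take at most $k+1$ vertices such that no member of $\mathcal H$ is positive at one of them and negative at another. Their mean has, in each entry, the nonzero sign occurring among them, or zero if there is none. By Carathéodory's theorem, the sign vector of every face arises in this way. Furthermore, a face lies in the closure of another exactly when its sign vector is obtained by replacing some entries with zeros. Hence the faces and their incidences are constant on the class and can be listed in exponential time.

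Represent each face by the mean of the vertices in its closure. Every chain of $k+1$ distinct faces, each in the closure of the next, gives a simplex spanned by their representatives. These exponentially many simplices form the barycentric subdivision of the cube.

On the interior of each simplex, $\psi$ is either $+\infty$ or equals $\pi^TCu_j$ for a known $j$. If the value $+\infty$ occurs, (9) fails on the whole class. Otherwise, integration of these affine functions gives

$$\mathbb E\psi=\frac1{k!}\sum_{\Sigma}|\Delta_\Sigma(\theta)|\,\psi_\Sigma(\theta).$$

Here $\Sigma$ ranges over the simplices, $\Delta_\Sigma$ is the determinant of the edge vectors at one corner, and $\psi_\Sigma$ is the value at the centroid. Both are rational functions whose denominators do not vanish on the class.

Apply (F4) once more, to the numerators and denominators of all $\Delta_\Sigma$. This refinement removes the absolute values. On each refined class, bring (9) to a common denominator and multiply by its square. The result is one polynomial inequality of exponential degree and coefficient length. Since $\theta$ has polynomially many coordinates, the number of monomials is exponential as well. All computations therefore take exponential time. The required formula is the disjunction, over the refined classes, of the class description together with its inequality. ■

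**Theorem 10** *In each of the cases* (a)–(c)*, the decision problem belongs to EXP.*

**Proof.** Propositions 4, 8 and 9 reduce it in exponential time to a sentence $\exists x\,\forall\pi\,\Phi$ with polynomially many variables. The number, degrees and coefficient lengths of its polynomials are exponential. By (F4), it can be decided in exponential time. ■

Class 3 of Theorem 5 satisfies the assumptions of case (c), apart from the distribution. Unless EXP = NEXP, the follower's recourse, her second-stage inequalities and, under Assumptions 2 and 3, the discreteness of the noise are therefore all needed for NEXP-hardness. Exactness is needed in the following sense.

**Proposition 11** *Suppose that the noise is binary, Assumption 2 holds and $\varepsilon=2^{-t}$ for a positive integer $t$. In time $2^{(n+t)^{O(1)}}$ one can either show that* (6) *has no solution, or find a point which satisfies its first two conditions and violates each row of the last by at most $\varepsilon$.*

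**Proof.** Omit the variable $R$. For $v_1$ within its bounds, Assumption 2 bounds all admissible $u$. For each scenario and pattern, the pairs $(v_1,u)$ thus form a polytope with a description of polynomial size. Their coordinates are at most $2^{n^{O(1)}}$ in absolute value.

Cover the range of $Cu$ by $2^{(n+t)^{O(1)}}$ closed boxes of the grid with mesh $\varepsilon$. Call a box *available* at $(x,\omega)$ if it contains $Cu$ for some $u\in U(x,\omega)$. Add the box constraints to each pattern and form candidates as above. This shows that availability of all boxes in all scenarios is determined by the signs of $2^{(n+t)^{O(1)}}$ affine functions of $x$.

For each realizable sign vector, use dynamic programming over the scenarios to list all sums $s$ of lower corners of available boxes, one box for each scenario. These sums are grid points, and there are $2^{(n+t)^{O(1)}}$ of them. Test by (F4) whether some $x\in X$ with this sign vector satisfies $Mx+2^{-k}s\le e$. Every solution of (6) makes one test succeed. Every successful test gives a point with violation at most $\varepsilon$. ■

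The point found is feasible for a follower whose linear cost coefficients for $z_1$ have been changed by at most $\varepsilon$. Its cost to the leader is at most $\gamma+\varepsilon$.

## 5 Multiperiod problems

With many periods, neither myopia nor continuous noise removes the difficulty. In period $t=1,\dots,H$, a scalar $\omega_t$ is observed and the leader chooses $y_t$ as a function of $\omega_1,\dots,\omega_t$. A myopic follower answers with a solution $z_t$ of a convex quadratic program. With $v_t=(y_t,z_t)$ and a given $v_0$, the leader must ensure

$$Tv_{t-1}+Wv_t\le h(\omega_t)\quad\text{a.s.},\qquad t=1,\dots,H. \tag{10}$$

The proof below combines Savitch's bisection of computations [Sav70] with the encoding of stacks by real numbers [SS95]. Fischer and Rabin [FR74] used a related combination for the theory of real addition. Here the noise takes the place of the universal quantifier.

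**Theorem 12** *There are fixed rational matrices $T,W$, a fixed affine function $h$ and a fixed strongly convex follower with box constraints for which the following holds. Let the $\omega_t$ be independent, and either all uniform on $\{0,1\}$ or all uniform on $[0,1]$. Then*

1. *exact feasibility of* (10)*, for rational $v_0$ and a horizon $H$ given in unary, is NEXP-complete;*
2. *it can be decided in nondeterministic time $2^{O(H)}n^{O(1)}$, but for some $\kappa>0$ not in nondeterministic time $2^{\kappa H}n^{O(1)}$.*

**Proof.** Let $\mathcal L$ be the disjoint union of the language in (F3) and a polynomially padded version of the tiling problem. With sufficient padding, $\mathcal L$ is accepted in nondeterministic time $2^{O(n)}$. It is NEXP-hard and is not accepted in nondeterministic time $O(2^n)$.

Take a nondeterministic machine with two stacks over $\{1,3\}$ which accepts $\mathcal L$ in time $2^{O(n)}$. We may assume that it has a single accepting configuration, which is its own successor.

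Encode a stack $d_1\dots d_j$, with top symbol $d_1$, by $s=\sum_id_i4^{-i}$. An empty stack and the two possible top symbols are recognized by $s=0$, $s\in[1/4,1/2]$ and $s\in[3/4,1]$. Popping and pushing $d$ are the maps $s\mapsto4s-d$ and $s\mapsto(s+d)/4$. Encode the control states by distinct rationals in $[0,1]$.

The instructions then define a fixed finite union of rational polytopes $\Gamma\subseteq[0,1]^3\times[0,1]^3$. If $c$ encodes a configuration, then $(c,c')\in\Gamma$ exactly when $c'$ encodes one of its successors.

The leader's state is $(c_t,m_t,c_t',\tau_t)\in[0,1]^{10}$. It consists of a start, a midpoint, an end and a clock. In each period we require all of the following:

- $\tau_t=2\tau_{t-1}$;
- either $\omega_t\le1/2$ and $(c_t,c_t')=(c_{t-1},m_{t-1})$, or $\omega_t\ge1/2$ and $(c_t,c_t')=(m_{t-1},c_{t-1}')$;
- $\tau_t\le1/2$ or $(c_t,c_t')\in\Gamma$.

These conditions describe a fixed finite union of polytopes in the two states and $\omega_t$. Introduce one variable $\beta_i$ for each polytope, make it binary by Example 1, and require $\sum_i\beta_i=1$. Relax each inequality of polytope $i$ by $B(1-\beta_i)$, where $B$ is a sufficiently large constant. This gives a fixed model of the form (10).

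We claim that the state $(c,m,c',2^{-j})$, with $j\ge1$ periods left, admits a feasible policy exactly when there are $\Gamma$-paths of length $2^{j-1}$ from $c$ to $m$ and from $m$ to $c'$.

For $j=1$ the clock reaches 1. Both halves occur with positive probability, so both pairs must belong to $\Gamma$.

For $j>1$, suppose that a feasible policy exists. Then there is an outcome below $1/2$ and one above $1/2$ after which the policy is still almost surely feasible. For continuous noise this follows from Fubini's theorem. The induction hypothesis, applied to the two resulting states, gives the two paths. Conversely, given the paths, the leader always names the midpoint of the half selected by the noise. This proves the claim.

For an input word $w$, choose $H=O(|w|)$ such that $2^{H-1}$ exceeds the running time of the machine. Start from

$$(c_w,\ c_{\rm acc},\ c_{\rm acc},\ 2^{-H}),$$

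where $c_w$ and $c_{\rm acc}$ encode the initial and the accepting configuration. Set the other coordinates of $v_0$ to zero. By the claim, (10) is feasible if and only if $w\in\mathcal L$. This proves hardness. Since $H=O(|w|)$, it also proves the lower bound in statement 2.

For the upper bound, the same backward induction shows that both distributions give the same answer for every $v_0$, since only the half containing $\omega_t$ matters. For binary noise, guess the variables $\beta_i$ at the $2^{O(H)}$ nodes of the scenario tree and solve the remaining linear program. ■

## 6 Conclusions

We have studied the complexity of three extensions proposed in [GW07]. For binary noise and an announced leader policy, a follower with both recourse and second-stage inequalities makes the exact two-stage problem NEXP-complete, even in a small fixed dimension. With only one of these features the problem lies in EXP. The same holds with both features for continuous uniform noise, under fixed recourse, boundedness and a Slater condition. This gives a complexity-theoretic reason for working directly with continuous distributions, as [GW07] advocates. For long horizons, exact feasibility is NEXP-complete even with such noise and a myopic follower.

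We have not determined the exact complexity of the three cases in Theorem 10, and we have not treated continuous noise in the constraint matrices. It would also be interesting to know whether a chain of several followers with recourse leads to higher levels of the exponential hierarchy.
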